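# IsoLiNGAM: A polynomial-time causal ordering method robust against dependent latent confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study causal ordering in a linear non-Gaussian acyclic model (LiNGAM) on $d$ variables whose latent confounders may depend on each other in any way. We assume that no non-zero combination of their loading vectors is supported on a single variable. This allows any acyclic graph and up to $d-1$ confounders. We give an algorithm based on cumulants up to a fixed order $r$. It needs $2r$ finite moments and, for each external influence, a non-zero cumulant of some order between 5 and $r$. Its running time and sample size are polynomial in $d$ and in a known bound quantifying these assumptions and the conditioning of the structural equations. No non-degeneracy is required of the distribution of the confounders. With high probability, every reported ancestral relation is correct, without faithfulness. All ancestral relations are reported unless the connection strengths lie in an exceptional set, which has probability $O(n^{-1/2})$ at sample size $n$ if the strengths are drawn independently from bounded densities. For independent confounders with loadings of full column rank, the algorithm recovers every column direction of the mixing matrix with no exceptional set, provided every source has a non-zero cumulant of order between 7 and $r$. The numbers 5, 7 and $d-1$ cannot be improved. The key tool is a noise-robust algorithm that finds any rank-one term of a symmetric tensor that a low-degree polynomial separates from an otherwise arbitrary remainder.

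## 1 Introduction

Non-Gaussianity makes the causal ordering of a linear acyclic model identifiable from observational data (Shimizu et al., 2006). Latent confounders can invalidate the resulting estimates. ParceLiNGAM (Tashiro et al., 2014) guards against them without modeling them: it tests regression residuals for independence on subsets of the variables. This has two costs. An edge whose endpoints share a confounder cannot in general be oriented, and exponentially many subsets may have to be examined. Tashiro et al. pose the reduction of this computation as an open problem.

Later methods orient confounded edges by treating every confounder as one more independent source to be estimated. Real confounders need not be independent sources. They may share a variance, or be nonlinear functions of the same hidden state, and then no linear change of variables makes them independent.

In this paper, we show that confounded edges can be oriented in polynomial time while the joint distribution of the confounders is left unspecified. The structural requirement is that the confounders cannot combine to act on one variable alone. For estimation we also need moment and conditioning bounds, and a non-zero higher cumulant for each external influence. The idea is to replace a regression residual, which is a linear form in the data, by a product of linear forms. One factor removes the other external influences, and the remaining factors remove the confounders. We do not know these factors. Our main technical result is that the influence they isolate can nevertheless be found efficiently, however degenerate the rest of the distribution is.

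Section 2 describes the model and earlier work. Section 3 gives the identification principle and the algorithms. Section 4 states the finite-sample guarantees, and Section 5 gives two impossibility results. Section 6 concludes. All proofs are in the appendix.

## 2 Background: LiNGAM with dependent latent confounders

We consider $d\ge2$ observed variables that satisfy

$$x=Bx+h+e,\qquad h=\sum_{g=1}^{J}\Lambda_g f_g. \tag{1}$$

The matrix $B=[b_{ij}]$ of connection strengths is supported on a directed acyclic graph, with $b_{ji}$ attached to the edge $i\to j$. The external influences $e_1,\dots,e_d$ are non-Gaussian, where constants count as Gaussian. Each $f_g$ is a random *vector*, called a group of confounders, and its distribution is arbitrary. The $e_i$ and the groups $f_g$ are mutually independent. The graph, the groups and the loading matrices $\Lambda_g$ are unknown.

Let $u_1,\dots,u_d$ be the coordinate vectors and $W_g$ the column space of $\Lambda_g$. Except in Theorem 5(a), we assume

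$$u_i\notin W_g\qquad\text{for all } i,g. \tag{2}$$

For a scalar confounder with non-zero loading, (2) is the usual requirement of at least two children. Two cases are of particular interest.

* **Dependent confounders.** There is one group, consisting of up to $d-1$ confounders with any joint distribution.
* **Independent confounders.** Every group is a non-Gaussian scalar, and $\Lambda=[\Lambda_1\cdots\Lambda_J]$ has full column rank. This is the latent variable LiNGAM of Hoyer et al. (2008) in the form assumed by Tashiro et al. (2014).

Put $\varepsilon=h+e$ and $A=(I-B)^{-1}$, so that $x=A\varepsilon$. The column $Au_i$ lists the total effects of $x_i$. Its $i$-th entry is one, and its other entries vanish outside the descendants of $x_i$.

Methods based on independence of residuals include those of Entner and Hoyer (2011), Maeda and Shimizu (2020), and Wang and Drton (2023). The last permits nonlinear confounding, and recovers the graph when no parent and child are confounded. Tramontano et al. (2024) decide which effects are identifiable under general confounding when the graph is known.

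With independent confounders, overcomplete independent component analysis (ICA) identifies the ancestral relations under faithfulness (Salehkaleybar et al., 2020). Schkoda et al. (2024) and Cai and Hara (2026) give cumulant algorithms for this case. They assume generic coefficients and cumulants, and the order of the cumulants grows with the number of confounders of a pair. Cai et al. (2025) allow dependent latent variables that themselves follow a linear acyclic model.

Another line of work removes a few widely acting confounders through covariance structure (Frot et al., 2019; Agrawal et al., 2023; Yu and Honorio, 2026). It relies on incoherence or pervasiveness, and the finite-sample ordering guarantee of Yu and Honorio also restricts the error variances. We know of no earlier polynomial-time guarantee for arbitrary acyclic graphs with up to $d-1$ arbitrarily dependent confounders.

## 3 A method robust against dependent latent confounders

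Let $S^m$ be the space of symmetric tensors of order $m$ on $\mathbb R^d$, with the Frobenius norm. Write $a^m=a^{\otimes m}$. We also read $p\in S^k$ as the polynomial $p(a)=\langle p,a^k\rangle$. The symmetrized product $ps$ is then the product of polynomials, and $\|ps\|\le\|p\|\|s\|$. For $T\in S^r$, the contraction $T[p]\in S^{r-k}$ is defined by $\langle T[p],s\rangle=\langle T,ps\rangle$. Thus

$$a^r[p]=p(a)\,a^{r-k},\qquad T[p][s]=T[ps]=T[s][p],\qquad \|T[p]\|\le\|T\|\|p\|.$$

Matrices and operators carry the operator norm. For unit vectors, $\operatorname{dist}(a,a')=\min(\|a-a'\|,\|a+a'\|)$.

### 3.1 Identification of causal orders

We call the model **$k$-separable with constant $K$** if, for every $i$, some $p_i\in S^k$ with $\|p_i\|\le K$ and $p_i(u_i)=1$ vanishes at every $u_j$, $j\ne i$, and on every $W_g$. This property involves only the loadings. If $x_i$ has no confounder, we can take $p_i=u_i$, which corresponds to the residual $x_i-\sum_jb_{ij}x_j$. In the two cases of Section 2, degrees two and three suffice.

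**Lemma 1.** *Let $K\ge1$, and suppose that every $u_i$ has distance at least $1/K$ from every $W_g$.*

*(a) If at most $s$ groups act directly on each variable, the model is $(s+1)$-separable with constant $K^s$. In particular, a model with one group is 2-separable.*

*(b) If $\Lambda$ has full column rank and singular values in $[1/K,K]$, the model is 3-separable with constant $4dK^6$.*

*(c) If the groups in (b) are scalar, then for each column of $[I\ \Lambda]$ some $p\in S^3$ with $\|p\|\le4dK^6$ equals one at that column and zero at all the others.* □

For a random vector $y$, let $\psi_y$ be the logarithm of its characteristic function near the origin. Derivatives of $\psi_y$ are understood as distributions, so no moments are needed. Let $\mathcal S(y)$ be the set of directions $a$ for which there are $k\ge1$ and $p\in S^k$ such that $p(a)\neq0$ and

$$p(\partial)\psi_y(t)=\chi(a\cdot t)\quad\text{near }t=0, \tag{3}$$

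where $\chi$ is not a polynomial on any neighborhood of zero. Removing summands of $\psi_y$ in this way is the classical method behind the Darmois–Skitovitch theorem and its vector versions (Ghurye and Olkin, 1962; Kagan et al., 1973).

For $i\ne j$, write $i\prec j$ if no $a\in\mathcal S(x)$ has $a_i\ne0$ and $a_j=0$. This relation depends only on the distribution of $x$.

**Theorem 1.** *Assume (1) and (2).*

*(a) For every $B$, $i\prec j$ implies that $x_i$ is an ancestor of $x_j$.*

*(b) Fix the graph and the distribution of $\varepsilon$. For Lebesgue-almost all connection strengths on that graph, the transitive closure of $\prec$ is the ancestral relation.*

*(c) If $\mathcal S(h)$ is empty, every model satisfying (1) and (2) with the same distribution of $x$ has the same matrix $B$.* □

Part (c) applies, for example, to one group of at least two spherical Laplace confounders with linearly independent loadings. There $\psi_h(t)=-\log(1+\|\Lambda^Tt\|^2)$, so the denominator of $p(\partial)\psi_h$ is a power of a quadratic that is irreducible over $\mathbb C$. Such a rational function can depend on $a\cdot t$ alone only if it is a polynomial.

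### 3.2 Finding the isolated components of a tensor

We next give a version of (3) for a single noisy tensor. Fix $k\ge1$ and $r\ge2k+1$. A unit vector $a$ is **$(L,\eta)$-isolated** in $T\in S^r$ if some $p\in S^k$ satisfies

$$\|p\|\le L,\qquad |p(a)|\ge1/L,\qquad \|T[p]-a^{r-k}\|\le\eta. \tag{4}$$

The property is unchanged when $a$ is replaced by $-a$. For $\eta=0$ it says that $T=\kappa a^r+R$ with $\kappa=1/p(a)$ and $R[p]=0$. The remainder $R$ may have high rank, terms of both signs, no unique decomposition, and singular values on every scale. Even so, there are few isolated directions.

**Lemma 2.** *Let $a,a'$ be unit vectors and $\eta>0$. Suppose that $p,p'\in S^k$ have norm at most $L$, and that $\|T[p]-a^{r-k}\|\le\eta$ and $\|T[p']-a'^{\,r-k}\|\le\eta$. Then*

$$\bigl||p(a')|-|p'(a)|\bigr|\le2L\eta,\qquad |p(a')|\operatorname{dist}(a,a')\le3L\eta. \tag{5}$$

*Moreover, the $(L,\eta)$-isolated vectors of $T$ are covered by at most $d^k$ balls of radius $4d^kL^2\eta$ for $\operatorname{dist}$.* □

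The difficulty is to find these directions. Simultaneous diagonalization (Leurgans et al., 1993) and its overcomplete versions (Goyal et al., 2014; Bhaskara et al., 2014) assume that all the terms of $T$ are jointly well conditioned. The decomposition methods of Garg et al. (2020) and Chandra et al. (2024) allow more general summands, but also impose non-degeneracy on the whole decomposition. The distribution of the confounders gives us no such control.

We therefore replace $T$ by two auxiliary tensors that nearly annihilate every polynomial of degree $k+1$ that $T$ nearly annihilates. The first is positive semidefinite and the second is random. Each isolated direction splits off from both, and so appears in a symmetric eigenvalue problem. Below, $m=k+1$, and we regard $N\in S^{2m}$ as the symmetric operator $s\mapsto N[s]$ on $S^m$. The constants $c_1,c_2,\dots$ depend only on $r$ and are fixed in the proofs.

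---

**Algorithm 1: Extraction of isolated directions**

**INPUT:** A tensor $T\in S^r$, a degree $k$, bounds $L,\eta$, and a failure probability $\delta$

1. Define the operator $Q$ on $S^m$ by $\langle s,Qs\rangle=\|T[s]\|^2+\eta^2\|s\|^2$.
2. Maximize $\log\det(N+\eta I)$, to additive accuracy one, over $N\in S^{2m}$ with $0\preceq N\preceq Q$. Call the result $N_0$, and put $G=N_0+\eta I$.
3. Draw $H\in S^{2m}$ from the Gaussian density proportional to $\exp\{-\frac12\operatorname{tr}(HQ^{-1}H)\}$.
4. Compute an orthonormal eigenbasis of $M=G^{-1/2}HG^{-1/2}$. For each member $w$, arrange $G^{1/2}w$ as a $d\times d^k$ matrix and take a leading left singular vector $v$.
5. Put $j=r-k$ and $\tau=(dL/\delta)^{c_1}\sqrt\eta$. For each $v$ from Step 4:

   (a) Minimize $\|T[\tilde p]-v^j-jv^{j-1}y\|$, to additive accuracy $\eta$, over $\tilde p\in S^k$ and $y\in\mathbb R^d$ with $\|\tilde p\|\le L$ and $\|y\|\le\tau$. Discard $v$ if the value found exceeds $2\eta+2^r\tau^2$.

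   (b) Put $a'=(v+y)/\|v+y\|$ and $p'=\tilde p/\|v+y\|^j$. Keep $a'$ if $|p'(a')|\ge1/(2L)$.

**OUTPUT:** The vectors $a'$ that were kept

---

Running times count arithmetic operations, with eigendecompositions and Gaussian draws taken as exact.

**Theorem 2.** *Let $r\ge2k+1$, $L\ge2$ and $0<\delta\le1/2$. There is a factor $\Gamma_1=(dL/\delta)^{c_2}$ with the following property. For every $T\in S^r$ with $\|T\|\le L$ and every $0<\eta\le1/\Gamma_1$, Algorithm 1 returns at most $d^{k+1}$ vectors, and:*

*(a) each of them is $(2L,\Gamma_1\eta)$-isolated in $T$;*

*(b) for each $(L,\eta)$-isolated vector $a$, with probability at least $1-\delta$, one of them is within distance $\Gamma_1\eta$ of $a$.*

*For fixed $r$, the running time is polynomial in $d$, $\log L$ and $\log(1/\eta)$.* □

Several ingredients are borrowed. Annihilating polynomials belong to apolarity theory (Iarrobino and Kanev, 1999). Ma et al. (2016) apply random spectral rounding to an auxiliary tensor obtained by semidefinite programming. Step 2 uses the optimality property of determinant maximization (Kiefer and Wolfowitz, 1960), and the eigenvalue gap follows from an argument in the style of Wegner (1981). What is new is that the guarantee involves only the certificate (4) of the one component sought, together with a bound on $\|T\|$.

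### 3.3 A new estimation algorithm

We now apply Algorithm 1 to sample cumulant tensors and imitate the relation $\prec$.

---

**Algorithm 2: The IsoLiNGAM algorithm**

**INPUT:** $n$ independent observations of $x$, integers $k$ and $r\ge2k+1$, a bound $K$, and a failure probability $\delta$

1. Put $L=(dK/\delta)^{c_3}$ and $\eta=(dK/\delta)^{c_4}/\sqrt n$. Put $\theta=\Gamma_1\eta$, where $\Gamma_1$ is the largest factor of Theorem 2 for orders up to $r$ and failure probability $\delta/(4d)$.
2. For $\rho=2k+1,\dots,r$, apply Algorithm 1 with these parameters to the sample cumulant tensor of order $\rho$. Collect all the outputs in a list $\mathcal L$.
3. For $i\neq j$, mark the pair $(i,j)$ if no $v\in\mathcal L$ has $|v_i|\ge1/(2K)$ and $|v_j|\le\theta$.
4. Report that $x_i$ is an ancestor of $x_j$ if $(i,j)$ is in the transitive closure of the marked pairs.

**OUTPUT:** The list $\mathcal L$ and the reported ancestral relations

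---

For fixed $r$, its running time is polynomial in $n$, $d$ and $\log(K/\delta)$. It examines no subsets of the variables.

## 4 Guarantees for finite samples

Fix $r\ge2k+1$, $K\ge2$ and $0<\delta\le1/2$. We use three assumptions.

* **(A1)** The model is $k$-separable with constant $K$.
* **(A2)** $E\|\varepsilon\|^{2r}\le K^{2r}$, and each $e_i$ has a cumulant of absolute value at least $1/K$ at some order between $2k+1$ and $r$.
* **(A3)** $\|A\|\le K$ and $\|A^{-1}\|\le K$.

The moment bound is the only condition on the distributions of the groups. By Marcinkiewicz's theorem, a non-Gaussian variable with all moments finite has non-zero cumulants of arbitrarily high order.

**Theorem 3.** *Assume (1) and (A1)–(A3). There is a factor $\Gamma=(dK/\delta)^{c_5}$ such that, for $n\ge\Gamma^2$, the following hold with probability at least $1-\delta$.*

*(a) Every relation reported by Algorithm 2 is a true ancestral relation.*

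*(b) For every $i$, the normalized vector of total effects $Au_i/\|Au_i\|$ is within distance $\Gamma/\sqrt n$ of a member of $\mathcal L$. The list has at most $rd^{k+1}$ members.*

*(c) Every ancestral relation is reported, unless $B$ belongs to an exceptional set $\mathcal E$.*

*The set $\mathcal E$ is determined by the graph, the distribution of $\varepsilon$ and the parameters $n,k,r,K,\delta$. If the connection strengths on the graph are drawn independently from densities bounded by $\phi$, then $\Pr(B\in\mathcal E)\le\phi\Gamma/\sqrt n$.*

By Lemma 1(a), the theorem covers one group of up to $d-1$ arbitrarily dependent confounders with $k=2$. Part (a) holds simultaneously for all pairs and needs no faithfulness.

Some exceptional set is unavoidable in (c). In the model $x_1=f+e_1$, $x_2=x_1-f+e_2$, the three sources have directions $(1,0)$, $(1,1)$ and $(0,1)$, and either variable can be the cause. Likewise, the list in (b) cannot in general be reduced to one vector per variable, because an independent confounder can exchange roles with an external influence (Hoyer et al., 2008).

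For independent confounders we recover all the directions, for faithful and unfaithful parameters alike. Call an ordering of the variables *compatible* if it is a causal ordering of some model that satisfies (1) and (2), has scalar groups, and gives the same distribution of $x$. No rank condition is imposed on this competing model.

**Theorem 4.** *Assume (1) with scalar groups, the hypotheses of Lemma 1(b), and (A2) and (A3) with $k=3$. Suppose that each $f_g$ also meets the cumulant condition in (A2). Run Algorithm 2 with $k=3$ and with $4dK^6$ in place of $K$. There is a factor $\Gamma=(dK/\delta)^{c_6}$ for which the following hold.*

*(a) If $n\ge\Gamma^2$, then with probability at least $1-\delta$, every normalized column of $A[I\ \Lambda]$ is within distance $\Gamma/\sqrt n$ of a member of $\mathcal L$, and every member of $\mathcal L$ is within that distance of such a column.*

*(b) An ordering is compatible if and only if every variable is the earliest element of the support of some column of $A[I\ \Lambda]$.*

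*Hence, if all non-zero entries of the normalized columns exceed $2\Gamma/\sqrt n$ in absolute value, then on the event in (a), thresholding $\mathcal L$ at $\Gamma/\sqrt n$ determines exactly the compatible orderings.*

Part (b) is the familiar exchange of columns in overcomplete ICA (Hoyer et al., 2008; Salehkaleybar et al., 2020). We include it to show that (a) loses no information about the ordering. In this independent case, Lemma 1(c) also supplies the conditioning that earlier tensor methods require. It is the dependent case that needs Theorem 2.

## 5 Limits of identification and of low-order cumulants

**Theorem 5.** *(a) There is a distribution of $\varepsilon$ on $\mathbb R^d$, with all moments finite, that has the following property. For all acyclic $B,B'$ and every invertible $\Lambda$, the distribution of $(I-B)^{-1}\varepsilon$ is generated by (1) with connection strengths $B'$ and one group with loading matrix $\Lambda$.*

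*(b) Let $k\ge2$. Consider $k$-separable models on two variables with $k-1$ scalar confounders, pairwise non-parallel loadings, and bounded sources whose cumulants of order $2k+1$ are non-zero. There is such a distribution of $\varepsilon$ with the following property. For every strength $b_{21}$ of the edge $1\to2$, another such model, with $b_{12}\ne0$, gives $x$ the same cumulants up to order $2k$.*

Thus, with $d$ dependent confounders, there is a noise distribution for which no ancestral relation can be certified, whatever the true connection strengths. By (b), a method restricted to cumulants of order at most $2k$ cannot achieve both (a) and (c) of Theorem 3. Taking $k=2$ and $k=3$ shows that orders five and seven are the lowest that work throughout the two model classes of Section 2.

## 6 Conclusions

In a $k$-separable LiNGAM with fixed $k$ and $r$, and under the bounds (A2) and (A3), causal orders can be learned with polynomial time and sample size, whatever the dependence within groups of confounders. With high probability the reported orders are correct for all such connection strengths, and they are complete outside a small exceptional set. For the full-rank model of Tashiro et al., under the corresponding bounds, the search over subsets can be replaced by a computation that also orients confounded edges.

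These results are theoretical, and we report no experiments. We have not optimized the exponents, and the matrices in Algorithm 1 have order $d^{k+1}$. The user must also supply valid values of $k$, $r$ and $K$. Choosing them from the data, and replacing the convex program by a cheaper iteration, remain open.

## Appendix

We use the following classical result (see Kagan et al., 1973).

**Marcinkiewicz's theorem.** *If the characteristic function of a real random variable is the exponential of a polynomial on a neighborhood of zero, then the variable is Gaussian, possibly degenerate.* □

We also use an elementary inequality. For unit vectors $a,a'$, real numbers $c,c'$ and $j\ge1$,

$$|c|\operatorname{dist}(a,a')\le\sqrt2\,\|c\,a^j-c'a'^{\,j}\|. \tag{6}$$

Indeed, the component of $a^j$ orthogonal to $a'^{\,j}$ has squared norm $1-(a\cdot a')^{2j}\ge1-|a\cdot a'|=\operatorname{dist}(a,a')^2/2$.

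### Proof of Lemma 1

(a) For each group $g$ acting on $x_i$, let $w_g$ be the component of $u_i$ orthogonal to $W_g$. The linear form $w_g/\|w_g\|^2$ vanishes on $W_g$, equals one at $u_i$, and has norm at most $K$. Multiply these forms together, and multiply by the positive power of $u_i$ that makes the degree $s+1$. The form $u_i$ vanishes at the other $u_j$ and on all the remaining $W_g$.

(b) Write $u_i=w+\sum_g\Lambda_gz_g$, where $z=\Lambda^+u_i$, $\Lambda^+$ is the pseudoinverse, and $w$ is orthogonal to all the $W_g$. If $\|w\|\ge1/(2K)$, take $p_i=u_i^2w/\|w\|^2$.

Otherwise, let $g$ maximize $\|z_g\|$. Since $\|u_i-\Lambda_gz_g\|\ge1/K$, we have $\|\sum_{g'\ne g}\Lambda_{g'}z_{g'}\|\ge1/(2K)$. There are at most $d$ groups, so some $g'\ne g$ satisfies $\|z_g\|\ge\|z_{g'}\|\ge1/(2K^2\sqrt d)$. The linear form

$$\ell_g(v)=\langle z_g,(\Lambda^+v)_g\rangle/\|z_g\|^2$$

equals one at $u_i$, vanishes on the spaces of all groups other than $g$, and has norm at most $2K^3\sqrt d$. Define $\ell_{g'}$ likewise and take $p_i=u_i\ell_g\ell_{g'}$.

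(c) Part (b) handles the columns of $I$. Let $\lambda$ be column $g$ of $\Lambda$, and let $\lambda_i,\lambda_j$ be its largest and second largest entries in absolute value. The distance assumption gives $\sum_{l\ne i}\lambda_l^2\ge\|\lambda\|^2/K^2\ge K^{-4}$. Hence $|\lambda_i|\ge|\lambda_j|\ge1/(K^2\sqrt d)$. Take $p(v)=(\Lambda^+v)_g\,v_iv_j/(\lambda_i\lambda_j)$, which has norm at most $dK^5$. ∎

### Proof of Theorem 1

We first establish three properties of $\mathcal S$.

i) *$\mathcal S(x)=A\,\mathcal S(\varepsilon)$.* We have $\psi_x(t)=\psi_\varepsilon(A^Tt)$. So $(a,p,\chi)$ satisfies (3) for $\varepsilon$ exactly when $(Aa,\,p\circ A^{-1},\chi)$ satisfies it for $x$.

ii) *Every $u_i$ belongs to $\mathcal S(\varepsilon)$.* By (2) and Lemma 1(a), the model is $k$-separable for some $k$. Near zero,

$$\psi_\varepsilon(t)=\sum_j\psi_{e_j}(t_j)+\sum_g\psi_{f_g}(\Lambda_g^Tt).$$

A polynomial that vanishes on $W_g$ is a sum of multiples of linear forms orthogonal to $W_g$, and the term of group $g$ is constant along those directions. Thus $p_i(\partial)$ annihilates that term. The same holds for the terms with $j\ne i$, so $p_i(\partial)\psi_\varepsilon=\psi_{e_i}^{(k)}(t_i)$. By Marcinkiewicz's theorem, this is not a polynomial on any neighborhood of zero.

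iii) *$\mathcal S(\varepsilon)$ is countable.* Let $(a,p,\chi)$ and $(a',p',\tilde\chi)$ satisfy (3) with the same $k$ and with non-parallel $a,a'$. Computing $(pp')(\partial)\psi_\varepsilon$ in two ways gives

$$p'(a)\chi^{(k)}(a\cdot t)=p(a')\tilde\chi^{(k)}(a'\cdot t).$$

Differentiate along a vector orthogonal to $a'$ but not to $a$. Then $p'(a)\chi^{(k+1)}=0$ near zero, so $p'(a)=0$. Each polynomial is therefore non-zero at its own direction and zero at the others. These polynomials are linearly independent, so each degree $k$ contributes at most $\dim S^k$ directions.

(a) If $x_j$ is not a descendant of $x_i$, then $Au_i\in\mathcal S(x)$ has $i$-th entry one and $j$-th entry zero. Hence $i\prec j$ fails.

(b) Fix an edge $i\to j$ and a vector $v$, and put $y=Av$. Since $y=By+v$,

$$y_j=b_{ji}y_i+\Bigl(v_j+\sum_{l\ne i}b_{jl}y_l\Bigr). \tag{7}$$

By acyclicity, neither $y_i$ nor the bracket depends on $b_{ji}$. Given the other strengths, at most one value of $b_{ji}$ yields $y_j=0\ne y_i$. By Fubini's theorem and iii), for almost every $B$ this happens for no edge and no $v\in\mathcal S(\varepsilon)$. Then $i\prec j$ for every edge, and (a) finishes the argument.

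(c) Suppose that $(a,p,\chi)$ satisfies (3) for $\varepsilon$ and that $a_ia_j\ne0$ for some $i\ne j$. The operator $\partial_i\partial_j$ annihilates $\psi_e$, so $(pu_iu_j)(\partial)\psi_h=a_ia_j\chi''(a\cdot t)$. This gives $a\in\mathcal S(h)$, a contradiction. Hence $\mathcal S(x)$ consists of the column directions of $A$.

By i) and ii), the matrix $A'$ of any competing model then satisfies $A'u_i=\gamma_iAu_{\pi(i)}$ for a permutation $\pi$ and scalars $\gamma_i$. Since $A'_{ii}=1$, each $\pi(i)$ is $i$ or an ancestor of $i$. Acyclicity forces $\pi$ to be the identity, and then $\gamma_i=1$. ∎

### Proof of Lemma 2

The tensor $T[pp']$ is within $L\eta$ of both $p'(a)a^{r-2k}$ and $p(a')a'^{\,r-2k}$. Comparing norms gives the first inequality in (5). Since $r-2k\ge1$, (6) gives the second.

Put $D=d^k$. Suppose that $D+1$ isolated vectors $a_{(i)}$, with certificates $p_{(i)}$, have mutual distances greater than $4DL^2\eta$. In absolute value, the matrix $[p_{(i)}(a_{(j)})]$ has diagonal entries at least $1/L$. By (5), its other entries are at most $3/(4DL)$. It is strictly diagonally dominant and hence invertible. But its rank is at most $\dim S^k\le D$. A maximal family with such mutual distances therefore has at most $D$ members, and it supplies the centers. ∎

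### Proof of Theorem 2

We write $X\lesssim Y$ if $X\le(dL/\delta)^cY$ for a constant $c$ depending only on $r$. Finitely many times, we require $\eta$ to be smaller than the reciprocal of such a factor. The constant $c_2$ is chosen last, so that all these requirements hold.

Fix $a$ and $p$ satisfying (4). Put $\alpha=a^m$, $P=pa\in S^m$ and $D=\dim S^m$. Then $\|P\|\le L$ and $\langle P,\alpha\rangle=p(a)$. As an operator, $a^{2m}$ equals $\alpha\alpha^T$.

i) *Properties of $Q$.* For $s\in S^m$, the tensor $T[s][p]=T[p][s]$ is within $\eta\|s\|$ of $s(a)a^{r-2k-1}$. Hence $|s(a)|\le L\|T[s]\|+\eta\|s\|$, and the Cauchy–Schwarz inequality gives

$$\alpha\alpha^T\preceq2L^2Q,\qquad\text{equivalently}\qquad\langle\alpha,Q^{-1}\alpha\rangle\le2L^2. \tag{8}$$

For a unit vector $\ell\perp a$ we have $a^{r-k}[\ell]=0$, so $\|T[p\ell]\|\le\eta$. Therefore

$$\|Q^{1/2}(p\ell)\|\le\sqrt2L\eta. \tag{9}$$

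Also $\eta^2I\preceq Q\preceq2L^2I$.

ii) *The direction $a$ splits off from both auxiliary tensors.* Let $N\in S^{2m}$ and $Y=N[P]$. Since $N$ is a fully symmetric tensor, $Y[\ell]=N[p\ell][a]$. By (9), $\|Y[\ell]\|\le\sqrt2L\eta\|NQ^{-1/2}\|$ for every unit $\ell\perp a$.

Expand $Y$ in an orthonormal basis $a,\ell_2,\dots,\ell_d$. Every entry other than the coefficient of $\alpha$ has some $\ell_i$ in one of its $m$ positions. Hence

$$\|Y-\langle Y,\alpha\rangle\alpha\|^2\le m\sum_{i=2}^d\|Y[\ell_i]\|^2\le2mdL^2\eta^2\|NQ^{-1/2}\|^2. \tag{10}$$

From $0\preceq N_0\preceq Q$ we get $\|N_0Q^{-1/2}\|\le\|Q^{1/2}\|\le\sqrt2L$. Applying (10) and adding $\eta P$ gives

$$GP=y_0\alpha+E_0,\qquad\|E_0\|\lesssim\eta. \tag{11}$$

Next, $E\operatorname{tr}(HQ^{-1}H)=\dim S^{2m}\le D^2$. By Markov's inequality, $\|HQ^{-1/2}\|\le D\sqrt{2/\delta}$ with probability at least $1-\delta/2$. On this event $\|H\|\lesssim1$, and (10) gives

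$$HP=y_1\alpha+E_1,\qquad|y_1|\lesssim1,\qquad\|E_1\|\lesssim\eta. \tag{12}$$

iii) *The coefficient $y_0$ is not small.* By (8), $N_*=a^{2m}/(2L^2)$ is feasible in Step 2. So is $(1-t)N_0+tN_*$ with $t=1/(D+1)$, and

$$(1-t)N_0+tN_*+\eta I\succeq(1-t)(G+N_*/D).$$

Take determinants. Since $(1-t)^D\ge\exp(-1)$ and $N_0$ is optimal to within one,

$$1+\frac{\langle\alpha,G^{-1}\alpha\rangle}{2L^2D}\le\exp(2).$$

Put $\nu=\langle P,GP\rangle^{1/2}$, so that $\nu\lesssim1$. The Cauchy–Schwarz inequality gives $L^{-2}\le p(a)^2\le\nu^2\langle\alpha,G^{-1}\alpha\rangle$, and thus $\nu\gtrsim1$. By (11), $\nu^2=y_0p(a)+\langle P,E_0\rangle$. Since $|p(a)|\le L$, we obtain $|y_0|\gtrsim1$ for small $\eta$.

iv) *An approximate eigenvector.* Put $w_0=G^{1/2}P/\nu$ and $z=G^{-1/2}\alpha$. The vector $w_0$ has norm one, and neither vector depends on $H$. By (11) and (12),

$$\nu w_0=y_0z+G^{-1/2}E_0,\qquad\nu Mw_0=y_1z+G^{-1/2}E_1.$$

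Let $\Pi$ be the orthogonal projection onto $w_0^\perp$. Apply $\Pi$ to these equations in turn and use $\|G^{-1/2}\|\le\eta^{-1/2}$. This gives

$$\|\Pi z\|\lesssim\sqrt\eta,\qquad\Delta:=\|\Pi Mw_0\|\lesssim\sqrt\eta. \tag{13}$$

The first bound is deterministic, and the second holds on the event in ii). Moreover, $|\langle z,w_0\rangle|=|p(a)|/\nu\gtrsim1$.

v) *An eigenvalue gap.* The tensor $H$ is standard Gaussian for the inner product $\operatorname{tr}(NQ^{-1}N')$ on $S^{2m}$. For this inner product, $a^{2m}$ has norm $\sigma=\langle\alpha,Q^{-1}\alpha\rangle^{1/2}\le\sqrt2L$. We can therefore write $H=H'+\xi a^{2m}/\sigma$, with $\xi$ standard normal and independent of $H'$. Given $H'$,

$$M=M'+(\xi/\sigma)zz^T$$

for a fixed operator $M'$.

Let $\lambda=\langle w_0,Mw_0\rangle$, and let $\mu_1\le\dots\le\mu_{D-1}$ be the eigenvalues of $\Pi M\Pi$ on $w_0^\perp$. As a function of $\xi$, $\lambda$ is affine with slope $\langle z,w_0\rangle^2/\sigma$. By Weyl's inequality, each $\mu_i$ is Lipschitz in $\xi$ with constant $\|\Pi z\|^2/\sigma$. By (13), this is at most half the slope of $\lambda$ for small $\eta$. So each $\lambda-\mu_i$ increases at rate at least $\langle z,w_0\rangle^2/(2\sigma)$. The density of $\xi$ is at most one, and hence

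$$\Pr\Bigl(\min_i|\lambda-\mu_i|\le\gamma\Bigr)\le\frac{4D\sigma\gamma}{\langle z,w_0\rangle^2}.$$

The right side is at most $\delta/2$ for some $\gamma\gtrsim1$. From now on, we work on the event, of probability at least $1-\delta$, that this gap and (13) both hold.

vi) *A first approximation to $a$.* The operator $M$ is within $\Delta$ of a block diagonal operator with eigenvalues $\lambda,\mu_1,\dots,\mu_{D-1}$. For small $\eta$ we have $\Delta\le\gamma/4$. By Weyl's inequality, all eigenvalues of $M$ but one are then at distance at least $\gamma/2$ from $\lambda$. Since $\|(M-\lambda I)w_0\|=\Delta$, the projection of $w_0$ onto their eigenvectors has norm at most $2\Delta/\gamma$. The remaining eigenvector $w$ thus satisfies $\operatorname{dist}(w,w_0)\lesssim\sqrt\eta$.

Since $G^{1/2}w_0=GP/\nu$ and $\|G\|\lesssim1$, (11) gives

$$G^{1/2}w=\pm(y_0/\nu)a^m+E_2,\qquad\|E_2\|\lesssim\sqrt\eta.$$

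As a $d\times d^k$ matrix, the first term has rank one, left singular vector $a$, and singular value $|y_0|/\nu\gtrsim1$. The component of $v$ orthogonal to $a$ therefore has norm at most $\|E_2\|/(|y_0|/\nu-\|E_2\|)\lesssim\sqrt\eta$. Choose $c_1$ so that $\operatorname{dist}(v,a)\le\tau$.

vii) *Verification and refinement.* For small $\eta$ we have $\tau\le1/(2r)$. For any unit $v$ and $\|y\|\le\tau$, the binomial expansion and Bernoulli's inequality give

$$\|(v+y)^j-v^j-jv^{j-1}y\|\le2^r\tau^2,\qquad\|v+y\|^j\ge1/2. \tag{14}$$

Every pair $(a',p')$ formed in Step 5(b) therefore satisfies

$$\|p'\|\le2L,\qquad\|T[p']-a'^{\,j}\|\le\eta':=4\eta+2^{r+2}\tau^2\lesssim\eta.$$

With the test in Step 5(b), this proves (a) for every value of $H$.

For (b), take the vector $v$ from vi). Choose the sign of $a$, and adjust that of $p$, so that $\|v-a\|\le\tau$. By (14), the feasible point $(\tilde p,y)=(p,a-v)$ has value at most $\eta+2^r\tau^2$. Thus $v$ is not discarded, and the resulting $a'$ satisfies $\|a'-a\|\le4\tau$.

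A polynomial $s\in S^k$ is $k\|s\|$-Lipschitz on the unit sphere. Hence $|p(a')|\ge1/L-4kL\tau$. Apply (5) with $2L$ and $\eta'$ in place of $L$ and $\eta$. Its first inequality, together with the Lipschitz bound for $p'$, gives

$$|p'(a')|\ge1/L-12kL\tau-4L\eta'.$$

For small $\eta$, both $|p(a')|$ and $|p'(a')|$ are at least $1/(2L)$. So $a'$ is kept. The second inequality in (5) gives $\operatorname{dist}(a,a')\le12L^2\eta'\lesssim\eta$, which proves (b).

viii) *Running time.* All the spaces involved have dimension polynomial in $d$. Step 5(a) is a convex problem over a product of balls. For Step 2, let $\zeta$ be a standard Gaussian vector and $Z=E\zeta^{2m}$. The top Hermite component of $s(\zeta)$ gives $\langle s,Zs\rangle=Es(\zeta)^2\ge m!\|s\|^2$, and $\|Z\|\le E\|\zeta\|^{2m}$ is polynomial in $d$. Since $Q\succeq\eta^2I$, the feasible set contains a ball of radius $\eta^2/\mathrm{poly}(d)$ around a multiple of $Z$. It lies in a ball of radius $2L^2\sqrt D$. The objective is concave, and its gradient has Frobenius norm at most $\sqrt D/\eta$. The ellipsoid method (Grötschel et al., 1988) therefore solves both problems to the required accuracy in the stated time. ∎

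### Proof of Theorem 3

Now $\lesssim$ hides factors $(dK/\delta)^c$, and $c_5$ is chosen last. Let $T_\rho$ and $U_\rho$ be the cumulant tensors of order $\rho$ of $x$ and $\varepsilon$. Write $A\cdot U$ for the action of $A$ on every index of $U$. Then

$$T_\rho=A\cdot U_\rho,\qquad T_\rho[p]=A\cdot\bigl(U_\rho[p\circ A]\bigr). \tag{15}$$

i) *Sampling error.* The sample moment tensor of order $l\le r$ has mean squared error at most $E\|x\|^{2l}/n\le K^{4r}/n$. Cumulant tensors are fixed polynomials in the moment tensors. Hence $\|T_\rho\|,\|U_\rho\|\lesssim1$. By Chebyshev's inequality, with probability at least $1-\delta/2$ the sample cumulants satisfy $\|\hat T_\rho-T_\rho\|\lesssim n^{-1/2}$ for all $\rho\le r$. We condition on such a sample.

ii) *The true directions are isolated.* Independent summands of $\varepsilon$ inherit its finite moments. So $U_\rho$ is $\sum_i\kappa_\rho(e_i)u_i^\rho$ plus, for each $g$, a linear combination of tensors $w^\rho$ with $w\in W_g$. By (A1), $U_\rho[p_i]=\kappa_\rho(e_i)u_i^{\rho-k}$. By (A2), each $v=u_i$ therefore has an order $\rho$ and a polynomial $p_v\in S^k$ such that

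$$1/K\le\|v\|\le K,\quad\|p_v\|\le K,\quad p_v(v)=1,\quad U_\rho[p_v]=\kappa v^{\rho-k},\quad|\kappa|\ge1/K. \tag{16}$$

Let $v$ be any vector satisfying (16). The bound on $\|U_\rho\|$ gives $|\kappa|\lesssim1$. Put

$$a=\frac{Av}{\|Av\|},\qquad p=\frac{p_v\circ A^{-1}}{\kappa\|Av\|^{\rho-k}}.$$

By (15), $T_\rho[p]=a^{\rho-k}$. Also $\|p\|\lesssim1$ and $|p(a)|=|\kappa|^{-1}\|Av\|^{-\rho}\gtrsim1$.

Choose $c_3$ so that $L$ bounds $\|p\|$, $1/|p(a)|$ and every $\|\hat T_\rho\|$. Choose $c_4$ so that $L\|\hat T_\rho-T_\rho\|\le\eta$ for every $\rho$. Then $a$ is $(L,\eta)$-isolated in $\hat T_\rho$, and $\eta\le1/\Gamma_1$ when $n\ge\Gamma^2$. Given any $2d$ or fewer vectors satisfying (16), Theorem 2(b) shows that, with probability at least $1-\delta/2$, each of the corresponding $a$ is within $\theta\lesssim n^{-1/2}$ of $\mathcal L$. This proves (b).

iii) *Reported relations are correct.* Suppose that $x_j$ is not a descendant of $x_i$. Then $Au_i/\|Au_i\|$ has $i$-th entry at least $1/K$ and $j$-th entry zero. For $n\ge\Gamma^2$ we have $\theta\le1/(2K)$, so the nearby member of $\mathcal L$ prevents $(i,j)$ from being marked. Ancestry is transitive, and (a) follows.

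iv) *The whole list is close to a set that does not depend on $B$.* By Theorem 2(a), each $v\in\mathcal L$ is $(2L,\theta)$-isolated in some $\hat T_\rho$. It is therefore $(2L,3\theta)$-isolated in $T_\rho$, with a certificate $p$. Put

$$v^\circ=\frac{A^{-1}v}{\|A^{-1}v\|},\qquad p^\circ=\frac{p\circ A}{\|A^{-1}v\|^{\rho-k}}.$$

By (15) and (A3), $p^\circ$ certifies that $v^\circ$ is $(2LK^r,3K^{2r}\theta)$-isolated in $U_\rho$. Neither these parameters nor $U_\rho$ depend on $B$ or on the sample. Lemma 2 thus provides a fixed set $\mathcal C$ of at most $rd^k$ unit vectors, and a radius $\beta\lesssim n^{-1/2}$, such that every $v^\circ$ is within $\beta$ of $\mathcal C$.

v) *The exceptional set.* Put $\omega=4K^3(\theta+\beta)$. Let $\mathcal E$ consist of the matrices $B$ for which there are an edge $i\to j$ and a vector $w\in\mathcal C$ such that $y=Aw$ satisfies $y_i\ne0$ and $|y_j|\le\omega|y_i|$.

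Suppose that an edge $i\to j$ is not marked. Then some $v\in\mathcal L$ has $|v_i|\ge1/(2K)$ and $|v_j|\le\theta$. Take $w\in\mathcal C$ within $\beta$ of $v^\circ$. Since $Av^\circ=v/\|A^{-1}v\|$, for $n\ge\Gamma^2$ the vector $y=Aw$ satisfies

$$|y_i|\ge\frac1{2K^2}-K\beta\ge\frac1{4K^2},\qquad|y_j|\le K(\theta+\beta).$$

Hence $B\in\mathcal E$. So every edge is marked when $B\notin\mathcal E$, which proves (c).

Finally, fix $w$, an edge $i\to j$, and all strengths other than $b_{ji}$. By (7), the condition defining $\mathcal E$ confines $b_{ji}$ to an interval of length $2\omega$. A union bound gives $\Pr(B\in\mathcal E)\le2\omega\phi\,rd^{k+2}\le\phi\Gamma/\sqrt n$. ∎

### Proof of Theorem 4

(a) By Lemma 1(c), each of the at most $2d$ columns of $[I\ \Lambda]$ satisfies (16) with $4dK^6$ in place of $K$. Part ii) of the preceding proof shows that every normalized column $w_s$ of $A[I\ \Lambda]$ is within $\theta$ of $\mathcal L$.

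Conversely, let $v\in\mathcal L$. As in part iv) of that proof, $\|T_\rho[p]-v^{\rho-3}\|\le3\theta$ for some $\rho\ge7$ and $p\in S^3$. The tensor $T_\rho$ is a linear combination of the $w_s^\rho$, so $T_\rho[p]=\sum_s\gamma_sw_s^{\rho-3}$ for some scalars $\gamma_s$. Its norm is at least $1/2$ when $n\ge\Gamma^2$, so $|\gamma_s|\ge1/(4d)$ for some $s$.

Lemma 1(c) and (A3) give a cubic $p_s$ with $\|p_s\|\lesssim1$ that equals one at $w_s$ and vanishes at the other columns. Contracting with it yields

$$\|\gamma_sw_s^{\rho-6}-p_s(v)v^{\rho-6}\|\lesssim\theta.$$

By (6), $\operatorname{dist}(v,w_s)\lesssim\theta\lesssim n^{-1/2}$.

(b) First, every $a\in\mathcal S(x)$ is parallel to some $w_s$. Otherwise, there is a product $p'$ of $l$ linear forms, one for each column, that vanishes at every $w_s$ but not at $a$. Then $p'(\partial)\psi_x=0$. Applying $p'(\partial)$ to (3) gives $\chi^{(l)}=0$ near zero, a contradiction.

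Now let an ordering be compatible through a model with matrix $A'$. By i) and ii) in the proof of Theorem 1, $A'u_i\in\mathcal S(x)$. So $A'u_i$ is parallel to some $w_s$, and $i$ is the earliest element of its support.

Conversely, for each $i$ choose a column whose support has earliest element $i$, and scale its $i$-th entry to one. These columns form a matrix $A'$ that is unit lower triangular in the given ordering. Put $B'=I-A'^{-1}$. Treat the chosen sources, suitably rescaled, as external influences, and the others as confounders. The columns of $A[I\ \Lambda]$ are pairwise non-parallel. Hence $A'^{-1}$ maps each remaining column to a vector with at least two non-zero entries, and (2) holds.

For the last assertion of the theorem, (a) shows that thresholding returns exactly the supports of the columns. ∎

### Proof of Theorem 5

(a) Let $\varepsilon=z+\zeta$, where $z$ has density proportional to $\exp(-\|z\|)$ and $\zeta$ is an independent standard Gaussian vector. Put $M=(I-B')(I-B)^{-1}$. It suffices to write $M\varepsilon$, in distribution, as $h'+e'$, where $h',e'_1,\dots,e'_d$ are independent and the $e'_i$ are non-Gaussian. We then take $f=\Lambda^{-1}h'$.

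The density $\varphi$ of $Mz$ satisfies $\varphi(y-v)\le R\varphi(y)$ for all $y$ and all $v\in\{0,1\}^d$, where $R=\exp(\|M^{-1}\|\sqrt d)$. Let $\mu$ be the law of $d$ independent Bernoulli variables with a small positive success probability. Write $\mu=(\delta_0+s\nu)/(1+s)$, where $\nu$ is a probability measure on $\{0,1\}^d\setminus\{0\}$. Choose the success probability so that $sR\le1/2$, and put

$$\varphi'=(1+s)\sum_{l\ge0}(-s)^l\,\nu^{*l}*\varphi.$$

Since $\nu^{*l}*\varphi\le R^l\varphi$, the series converges in $L^1$ and $\varphi'\ge0$. Telescoping gives $\mu*\varphi'=\varphi$, so $\varphi'$ is a probability density. Thus $Mz$ is distributed as the Bernoulli vector plus an independent remainder.

For small $\sigma>0$, the vector $M\zeta$ is likewise distributed as a $N(0,\sigma^2I)$ vector plus an independent Gaussian remainder. Let $e'$ be the sum of the Bernoulli vector and the $N(0,\sigma^2I)$ vector, and let $h'$ be the sum of the two remainders. Each $e'_i$ is a non-Gaussian mixture of two Gaussians.

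(b) Let $s_0,\dots,s_k$ be independent, each with density $\frac12(1+\frac12P_{2k+1})$ on $[-1,1]$, where $P_{2k+1}$ is the Legendre polynomial. Their moments up to order $2k$ are those of the uniform distribution. Hence their odd cumulants below order $2k+1$ vanish, while the cumulant of order $2k+1$ does not. Put

$$w_j=\Bigl(\cos\frac{\pi j}{k+1},\ \sin\frac{\pi j}{k+1}\Bigr)^T,\qquad z=\sum_{j=0}^ks_jw_j.$$

For $l\le k$, the sum $\sum_j\cos^{2l}(\vartheta-\pi j/(k+1))$ does not depend on $\vartheta$, because summation over $j$ cancels the frequencies $2,4,\dots,2l$. The cumulants of $z$ up to order $2k$ are therefore invariant under rotations.

Let $M$ map $w_0,w_1$ to $u_1,u_2$, and put $\varepsilon=Mz$. For any $b_{21}$, choose a rotation $O$ such that $AMOw_0$ is parallel to $u_1$. Then $x=AMz$ and $x'=AMOz$ have the same cumulants up to order $2k$.

The vectors $AMOw_j$ are pairwise non-parallel, and there are at least three of them. So one lies on neither axis and is proportional to $(b',1)^T$ with $b'\ne0$. After rescaling, take $s_0$ as the first external influence and the source of this vector as the second. This exhibits $x'$ as a model with $b_{12}=b'$, in which the other $k-1$ sources are confounders with two children. Both models are $k$-separable, since a product of $k$ linear forms can vanish at any $k$ of the $k+1$ directions without vanishing at the last. ∎
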